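# Optimal Recovery of True Classifier Performance from Finite Positive-Unlabeled Samples with Known or Unknown Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating a classifier on positive and unlabeled data gives a biased view of its performance. Jain, White, and Radivojac (2017) removed this bias for the ROC curve, its area and the precision, given population rates and the exact class prior and noise level. We solve the recovery problem for finite samples, for every measure that respects ROC dominance, and for proportions that may be known, partly known or unknown. One recovered model serves all such measures at once. At error probability inversely proportional to the sample size, it matches the local minimax error of each measure up to absolute constants. For known proportions we also obtain a direct conversion formula for the area under the precision-recall curve. For class priors up to one half, we determine the minimax rates of both curves and both areas in all parameters.

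## 1 Introduction

The quality of a binary classifier is usually reported through its receiver operating characteristic (ROC) curve, its precision-recall (pr-rc) curve, or a summary of one of them. The choice of summary depends on the application. Screening calls for sensitivity at a low false positive rate, retrieval for precision at the top of the ranking, and general comparisons for the areas under the two curves (AUC and AUC-PR). These summaries share one property: raising the ROC curve cannot make them worse.

In positive-unlabeled learning none of them can be computed directly. There are no labeled negatives, the unlabeled sample contains positives, and the labeled sample may contain negatives. Theorem 1 of Jain, White, and Radivojac (2017) converts the rates, precision and AUC of the labeled-versus-unlabeled task into their true values. It is an identity between population quantities, and it requires the proportion of positives in both samples. On actual data the converted points need not form an ROC curve, so they are repaired heuristically. The same authors report knowing no direct conversion for AUC-PR. Later work gives asymptotic theory or upper bounds for individual measures (Sun et al. 2024; Sun et al. 2025; Kumagai et al. 2026). To our knowledge, no optimality theory has been given for the recovery problem.

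This paper develops such a theory, with no smoothness assumptions on the scores. Theorem 1 constructs one confidence set of models and shows that its members recover all monotone measures simultaneously. Each measure is compared with the best estimator designed for that measure alone. The theorem allows any prior information about the two proportions. This includes the case in which they are unknown and are identified only by pure regions at the ends of the ranking. Theorem 2 settles the conversion of AUC-PR and gives explicit minimax rates.

## 2 Problem formulation

Fix a scoring function that was trained independently of the evaluation data. Let $f_1$ and $f_0$ be the score distributions of positives and negatives. They are arbitrary, and ties are allowed. We observe $n$ unlabeled scores from $f$ and $m$ labeled scores from $g$, all independent, where
$$f=\alpha f_1+(1-\alpha)f_0,\qquad g=\beta f_1+(1-\beta)f_0,\qquad 0\le\alpha<\beta\le1 .$$
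We call $P=(\alpha,\beta,f_1,f_0)$ a *model*. All that is assumed about $(\alpha,\beta)$ is that it lies in a given set $\Theta$. This may be a single pair, all pairs with $\beta=1$, all pairs, or any other set.

Let classifier $t$ predict the positive class when the score is at least $-t$. Its true and false positive rates $\gamma(t)$ and $\eta(t)$ are then distribution functions in $t$. So are the positive-unlabeled rates
$$F=\alpha\gamma+(1-\alpha)\eta,\qquad G=\beta\gamma+(1-\beta)\eta, \tag{1}$$
whose empirical versions we denote by $\hat F$ and $\hat G$. The ROC curve is traced by $(\eta,\gamma)$ and the *PU curve* by $(F,G)$, with jumps filled by segments.

The map (1) has determinant $\beta-\alpha$, and its inverse is the conversion of Jain, White, and Radivojac. Hence a pair $(F,G)$ of distribution functions comes from a model with proportions $(\alpha,\beta)$ exactly when all slopes of its curve lie in
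$$[\ell,L]=\Big[\frac{1-\beta}{1-\alpha},\ \frac{\beta}{\alpha}\Big]\subseteq[0,\infty].$$

The *anchors* of a model are
$$\tau_1(P)=\max\{G:\eta=0\},\qquad \tau_0(P)=\max\{1-F:\gamma=1\},$$
with maxima taken along the curve. They measure the purely positive top and the purely negative bottom of the ranking, and they may be zero. If both are positive, the PU curve begins with slope $L$ and ends with slope $\ell$, which identifies $(\alpha,\beta)$.

Write $P\succeq Q$ if the two models have the same proportions and the ROC curve of $P$ is nowhere below that of $Q$. Comparing PU curves gives the same order. A real function $\Phi$ of the model is a *monotone measure* if $P\succeq Q$ implies $\Phi(P)\ge\Phi(Q)$. Examples are AUC, partial AUC, AUC-PR, precision at a given recall or depth, and the best accuracy or F-measure over thresholds.

For a class $\mathcal N$ of models, the *minimax error* $R(\Phi,\mathcal N,m,n,\delta)$ is the infimum of all $r$ with the following property. Some estimator based on $m$ labeled and $n$ unlabeled scores is within $r$ of $\Phi$ with probability at least $1-\delta$, under every model in $\mathcal N$. The estimator may be tailored to $\Phi$, $\mathcal N$ and $\delta$.

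## 3 Methods

### 3.1 The case of clean positives and a known prior

The simplest case already shows why converting and then repairing is not enough. Take $\beta=1$, $\alpha=1/2$ and $m=n$, so that $\hat\gamma=\hat G$ and $\hat\eta=2\hat F-\hat G$. Algorithm 1 of Jain, White, and Radivojac discards points outside the unit square, sorts the rest by $\hat\eta$, and takes a running maximum of $\hat\gamma$.

Suppose there are no ties, and the ranking lists a fraction $m^{-1/2}$ of the negatives, then all positives, then the other negatives. The true precision in the top fraction $u_0=m^{-1/2}/2$ of the population is $0$.

At the two thresholds where $\gamma=1/4$ and $\gamma=1/2$, the values of $\sqrt m\,\hat\eta$ have a nondegenerate joint Gaussian limit. With probability bounded away from zero, $\hat\eta$ is therefore positive at the first and negative at the second, while $\hat\gamma\ge1/5$ at both. The integer $m\hat\eta$ decreases only in unit steps, so it vanishes in between. The repaired curve then reaches recall $1/5$ with no false positives, and it reports precision $1$ at depth $u_0$.

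Yet about $\sqrt m/2$ unlabeled examples precede the first labeled one. The repair has let noise in the middle of the ranking overrule strong evidence at the top. We therefore use a discrepancy that counts deviations near either end more heavily.

Call $w:[0,1]\to[0,\infty)$ an *envelope* if it is concave and Lipschitz with $w(0)=w(1)=0$. Put
$$S(w)=\big\{(a,b)\in[0,1]^2:\ |a-b|\le w\big(\tfrac{a+b}2\big)\big\}.$$
This set is closed, convex and symmetric, and it contains the diagonal. For distribution functions $A$ and $B$, let $w_{A,B}$ be the least envelope with $(A(t),B(t))\in S(w)$ for all $t$. It exists because $2\min(x,1-x)$ qualifies and infima preserve concavity. Define
$$d(A,B)=\|w_{A,B}'\|,$$
where $\|\cdot\|$ is the norm of $L^2[0,1]$.

### 3.2 The case of noisy positives and (possibly) unknown priors

For $0<\delta\le1/8$, let $\mathcal M$ be the set of models $Q$ with proportions in $\Theta$ such that
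$$d(\hat F,F_Q)^2\le\frac{250\log(n/\delta)}{n},\qquad d(\hat G,G_Q)^2\le\frac{250\log(m/\delta)}{m}.$$
We recover performance by choosing one $Q\in\mathcal M$ and reporting $\Phi(Q)$ for every measure of interest.

Say that one curve is *within $(a,b)$* of another if each of its points differs from some point of the other by at most $a$ horizontally and $b$ vertically.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let*
$$m'=\Big\lfloor \frac{c\,m\log(1/\delta)}{\log(m/\delta)}\Big\rfloor,\qquad n'=\Big\lfloor \frac{c\,n\log(1/\delta)}{\log(n/\delta)}\Big\rfloor,$$
*assume $m',n'\ge\log(1/\delta)$, and put $\varepsilon_G^2=\log(1/\delta)/m'$ and $\varepsilon_F^2=\log(1/\delta)/n'$. Let the true model $P$ have proportions in $\Theta$. For $\tau_1,\tau_0\ge0$, let $\mathcal N(P,\tau_1,\tau_0)$ consist of the models that*

- *have proportions in $\Theta$,*
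- *have a PU curve within $(\varepsilon_F,\varepsilon_G)$ of that of $P$, and*
- *have anchors at least $\tau_1/4-\varepsilon_G^2$ and $\tau_0/4-\varepsilon_F^2$, respectively.*

*Then $P\in\mathcal M$ with probability at least $1-\delta$. On this event, for all $Q\in\mathcal M$, all $0\le\tau_i\le\min\{\tau_i(P),\tau_i(Q)\}$ and all monotone measures $\Phi$,*
$$|\Phi(Q)-\Phi(P)|\le 6\,R\big(\Phi,\mathcal N(P,\tau_1,\tau_0),m',n',\delta\big). \tag{2}$$
*If $\delta\le1/\max(m,n)$, then $m'\ge\lfloor cm/2\rfloor$ and $n'\ge\lfloor cn/2\rfloor$, so no logarithm is lost.*

The competitor in (2) is told the measure and a narrow tube around the true PU curve. No constant depends on $\Phi$, $\Theta$, $P$ or $m/n$.

With known proportions, take $\tau_1=\tau_0=0$ and any $Q\in\mathcal M$. With unknown proportions, choose $Q$ so that its smaller anchor is at least half the supremum of that quantity over $\mathcal M$. Then (2) holds with $\tau_1=\tau_0=\frac12\min\{\tau_1(P),\tau_0(P)\}$. In this case the method is given neither the proportions nor the anchors. For clean labels the same choice can be made using $\tau_1$ alone.

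The proof links any two members of $\mathcal M$ through three pairs of statistically indistinguishable models. The difficulty is that these models must obey the slope restrictions and keep their anchors. We measure indistinguishability by the affinity $\operatorname{aff}(A,B)=\int\sqrt{dA\,dB}$. Call a function *regular* if it is an increasing bi-Lipschitz bijection of $[0,1]$. A regular concave function lies above the identity.

**Lemma 1.**

(a) *$d(A,C)\le4d(A,B)+4d(B,C)$.*

(b) *If $(a,b)\in S(w)$, then $|a-b|\le\|w'\|/2$ and*
$$(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2\le\|w'\|^2/2 .$$

(c) *If $\chi$ is regular and concave with graph in $S(w)$, then $\int_0^1\sqrt{\chi'}\ge1-\|w'\|^2/4$.*

*Proof.* For an envelope $w$ and $\lambda\ge0$ we have $\sup_x\{w(x)-\lambda x\}=\int(w'-\lambda)_+$. Integrating over $\lambda$, and doing the same from the other end, gives
$$\|w'\|^2=2\int_0^\infty\Big[\sup_x\{w(x)-\lambda x\}+\sup_x\{w(x)-\lambda(1-x)\}\Big]d\lambda. \tag{3}$$
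In particular, envelopes $v\le w$ satisfy $\|v'\|\le\|w'\|$. Concavity also gives
$$w(x)\le2w(x')\quad\text{if } x'\ge x/2\ \text{ and }\ 1-x'\ge(1-x)/2, \tag{4}$$
since $x'$ is then the midpoint of $x$ and a point of $[0,1]$.

(a) Let $a,b,e$ be the values of $A,B,C$ at one $t$. If $e$ lies between $a$ and $b$, convexity gives $(a,e)\in S(w_{A,B})$. The case of $a$ between $b$ and $e$ is symmetric. If $b$ is in the middle and, say, $|a-b|\ge|b-e|$, then (4) gives
$$|a-e|\le2w_{A,B}\big(\tfrac{a+b}2\big)\le4w_{A,B}\big(\tfrac{a+e}2\big).$$
Hence $w_{A,C}\le4w_{A,B}+4w_{B,C}$.

(b) Assume $a\ne b$ and put $x=(a+b)/2$. Cauchy–Schwarz on $[0,x]$ and $[x,1]$ gives $\|w'\|^2\ge(a-b)^2\big(\frac1x+\frac1{1-x}\big)$. Both claims follow, using $(\sqrt a-\sqrt b)^2\le(a-b)^2/(2x)$ and its analogue for the complements.

(c) Parametrize the graph as $(x-v(x)/2,\ x+v(x)/2)$. Then $v$ is an envelope below $w$, and
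$$\int\sqrt{\chi'}=\int\sqrt{1-v'^2/4}\ \ge\ 1-\|v'\|^2/4. \qquad\square$$

**Lemma 2.** *For every $F$ and $\delta\le1/8$, we have $n\,d(\hat F,F)^2\le250\log(n/\delta)$ with probability at least $1-\delta/2$.*

The proof is in the Appendix.

For $I=[\ell,L]\subset(0,\infty)$, put $k_I(x)=\max(\ell x,Lx)$. A function $y$ has slopes in $I$ if and only if $y(u)-y(v)\le k_I(u-v)$ for all $u,v$. This property is preserved by finite-valued infima and suprema. The next lemma splits a simultaneous error in both samples into three errors, each in one sample.

**Lemma 3.** *Let $y_1,y_2$ be regular with slopes in compact intervals $I_1,I_2\subset(0,\infty)$. Let $\phi,\psi$ be regular and concave, with $y_2\le\psi\circ y_1\circ\phi$. Then there are regular $y_3$ with slopes in $I_1$ and $y_4$ with slopes in $I_2$ such that*
$$y_1\le y_3\le\psi\circ y_1,\qquad y_4\le y_3\circ\phi,\qquad y_4\le y_2\le\psi\circ y_4 .$$

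*Proof.* For $a,b\in[0,1]$, define
$$U_a(u)=\psi(y_1(a))+k_{I_1}(u-a),\qquad V_b(u)=\psi^{-1}(y_2(b))-k_{I_2}(b-u).$$
Then $U_a\ge y_1$ and $V_b\le y_2$. Let $y_3=\inf_aU_a$ and $y_4=\sup_bV_b$. These have the required slopes. Taking $a=u$ and $b=u$ gives the first and third claims, which also fix the endpoint values.

It remains to prove $V_b\le U_a\circ\phi$ for all $a,b$. The function $U_a\circ\phi-V_b$ is concave on each interval between consecutive points of $\{0,1,\phi^{-1}(a),b\}$. It is therefore enough to check these four points. At $0$ and $1$ we have $V_b\le y_2=y_1\le U_a$. At $u=\phi^{-1}(a)$,
$$V_b(u)\le y_2(u)\le\psi(y_1(a))=U_a(\phi(u)).$$
At $u=b$,
$$V_b(b)=\psi^{-1}(y_2(b))\le y_1(\phi(b))\le U_a(\phi(b)).\qquad\square$$

Two nearby curves can still have very different slopes, and so be easy to distinguish. The next lemma moves them apart, within their slope restrictions, until their likelihood ratio is monotone.

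**Lemma 4.** *Let $y_1,y_2$ be regular with slopes in compact intervals $I_1,I_2\subset(0,\infty)$. Let $\psi$ be regular and concave, with $y_2\le\psi\circ y_1$. Then there are a regular concave $\chi\le\psi$ and a regular $y^-\le y_1$ with slopes in $I_1$ such that $y^+=\chi\circ y^-$ has slopes in $I_2$ and $y^+\ge y_2$.*

*Proof.* Let $\chi$ be the least concave majorant of $y_2\circ y_1^{-1}$. It is regular and at most $\psi$. Put $z=\chi^{-1}\circ y_2\le y_1$. On the closed set $E=\{z=y_1\}$, which contains $0$ and $1$, let $y^-=y_1$.

Consider a component $(u_1,u_2)$ of the complement of $E$. On $[y_1(u_1),y_1(u_2)]$ the majorant $\chi$ is affine, with some slope $r>0$. Thus $z$ has slopes in $I_2/r$ on $[u_1,u_2]$. The interval $J=I_1\cap(I_2/r)$ is nonempty, because it contains the common chord slope of $z$ and $y_1$. Consequently $k_J=\min(k_{I_1},k_{I_2/r})$. On $[u_1,u_2]$ define
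$$y^-(u)=\max_{u_1\le v\le u_2}\{z(v)-k_J(v-u)\}.$$
This function has slopes in $J$ and is at least $z$. It is at most $y_1$, since
$$z(v)-y_1(u)\le\min\{y_1(v)-y_1(u),\ z(v)-z(u)\}\le k_J(v-u).$$
It therefore agrees with $y_1$ at both endpoints, and $\chi\circ y^-\ge y_2$ has slopes in $rJ\subseteq I_2$ there.

To check the slopes over an interval that meets $E$, split it at its first and last points of $E$. Between those points, $y^-$ and $y^+$ have the same increments as $y_1$ and $y_2$. $\square$

**Lemma 5.** *Let $Z_i=(F_i,G_i)$, $i=1,2$, be pairs of distribution functions whose curves have slopes in closed intervals $I_i\subseteq[0,\infty]$. Put $d_F=d(F_1,F_2)$ and $d_G=d(G_1,G_2)$. There are six pairs $Y_k^\pm$, $k=1,2,3$, of distribution functions on $[0,1]$ such that:*

1. *$Y_1^-,Y_1^+,Y_2^-$ have slopes in $I_1$, and the other three have slopes in $I_2$.*
2. *As curves, $Z_1\ge Y_1^-$, $\ Y_1^+\ge Y_2^-$, $\ Y_2^+\ge Y_3^-$ and $Y_3^+\ge Z_2$.*
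3. *For each $k$, the first components of $Y_k^-$ and $Y_k^+$ have affinity at least $1-d_F^2/4$. The second components have affinity at least $1-d_G^2/4$.*
4. *All six curves are within $(d_F,d_G)$ of both original curves.*

*Proof.* Write $w_F=w_{F_1,F_2}$ and $w_G=w_{G_1,G_2}$. Fill the jumps of the joint path $(F_1,G_1,F_2,G_2)$ by segments, and parametrize it by the mean $t\in[0,1]$ of its coordinates. The two curves are unchanged and all coordinates are Lipschitz. By convexity, $(F_1,F_2)$ stays in $S(w_F)$ and $(G_1,G_2)$ stays in $S(w_G)$.

Suppose first that all four coordinates are regular. Put $y_i=G_i\circ F_i^{-1}$, and shrink $I_i$ to a compact subinterval of $(0,\infty)$ containing the slopes of $y_i$. Let $\psi$ and $\phi$ be the least concave majorants of $G_2\circ G_1^{-1}$ and $F_1\circ F_2^{-1}$. Their graphs lie in $S(w_G)$ and $S(w_F)$, and $y_2\le\psi\circ y_1\circ\phi$. Take $y_3,y_4$ from Lemma 3, and apply Lemma 4 three times.

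- For $(y_1,y_3,\psi)$, set $Y_1^\pm=(\mathrm{id},y^\pm)$.
- For $(y_4,y_2,\psi)$, set $Y_3^\pm=(\mathrm{id},y^\pm)$.
- For $(y_4^{-1},y_3^{-1},\phi)$, with the reciprocal slope intervals, call the outputs $z^\pm$. Set $Y_2^-=(z^+,\mathrm{id})$ and $Y_2^+=(z^-,\mathrm{id})$.

The last application is valid because $y_3^{-1}\le\phi\circ y_4^{-1}$. Claims 1 and 2 follow, since $Y_1^+\ge y_3\ge Y_2^-$ and $Y_2^+\ge y_4\ge Y_3^-$. In each pair one component is shared and the other has affinity $\int\sqrt{\chi'}$. As $\chi$ lies between the identity and $\psi$ (or $\phi$), Lemma 1(c) gives claim 3.

By the inequalities of Lemmas 3 and 4, each of the six curves is the graph of a function $y$ with
$$\psi^{-1}\circ\min(y_1,y_2)\circ\phi^{-1}\ \le\ y\ \le\ \psi\circ\max(y_1,y_2)\circ\phi .$$
By Lemma 1(b), $\phi$ and $\psi$ move points by at most $d_F/2$ and $d_G/2$. The curves $y_1,y_2$ are also within $(d_F/2,d_G/2)$ of each other. Extending $y_i$ by $0$ on the left and $1$ on the right, we get
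$$y_i(u-d_F)-d_G\le y(u)\le y_i(u+d_F)+d_G .$$
The intermediate value theorem gives claim 4.

In general, replace each coordinate $X(t)$ by $(1-\epsilon)X(t)+\epsilon t$, which is regular. The slope restrictions persist because $1\in I_i$. Membership in $S(w_F)$ and $S(w_G)$ persists by convexity. Apply the regular case, and parametrize each quadruple $(Y_k^-,Y_k^+)$ by the mean of its coordinates. These coordinates are 4-Lipschitz, so they converge uniformly along a sequence $\epsilon\to0$. Claims 1, 2 and 4 pass to the limit. So does claim 3: the affinity is the infimum of $\sum\sqrt{\Delta A\,\Delta B}$ over finite interval partitions, and is therefore upper semicontinuous. $\square$

This construction may destroy the anchors. We protect them by setting part of them aside first.

**Lemma 6.** *Let models $P,Q$ both have anchors at least $\tau_1,\tau_0$. Put $d_F=d(F_P,F_Q)$ and $d_G=d(G_P,G_Q)$. There are models $P_k^\pm$, $k=1,2,3$, each with the proportions of $P$ or of $Q$, such that*
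$$P\succeq P_1^-,\qquad P_1^+\succeq P_2^-,\qquad P_2^+\succeq P_3^-,\qquad P_3^+\succeq Q. \tag{5}$$
*For each $k$, the unlabeled distributions of $P_k^\pm$ have affinity at least $1-65d_F^2$, and the labeled distributions have affinity at least $1-65d_G^2$. All six models have anchors at least $(\tau_1-d_G^2)/4$ and $(\tau_0-d_F^2)/4$. Their PU curves are within $(17d_F,17d_G)$ of those of both $P$ and $Q$.*

*Proof.* Parametrize the joint path as in Lemma 5. Let $t_1$ be the last time with $\eta_P=\eta_Q=0$, and $t_0$ the first time with $\gamma_P=\gamma_Q=1$. Then $t_1\le t_0$, since otherwise the path would be constant on $[t_0,t_1]$. For each of the four coordinates $A$, put
$$p_A=\frac{A(t_1)}2,\qquad q_A=\frac{1-A(t_0)}2,\qquad s_A=1-p_A-q_A\ge\frac12 .$$
Define $A^\circ=(A-p_A)/s_A$ on $[t_1,t_0]$. Extend it linearly to the value $0$ at $t_1-1$ and the value $1$ at $t_0+1$.

The PU curve of $P$ is straight before $t_1$ and after $t_0$. The pair $(F_P^\circ,G_P^\circ)$ traces this curve with the outer halves of those two segments removed, rescaled to the unit square. Its slopes lie in $(s_{F_P}/s_{G_P})[\ell_P,L_P]$. The same holds for $Q$.

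Let $(A,B)$ be $(F_P,F_Q)$ or $(G_P,G_Q)$. We claim that
$$d(A^\circ,B^\circ)\le16\,d(A,B). \tag{6}$$
Write $w=w_{A,B}$ and $x(t)=(A(t)+B(t))/2$. Fix $t\in[t_1,t_0]$ and let $x=x(t)$. Put $u_A=A(t)-p_A$ and $v_A=1-A(t)-q_A$, and likewise for $B$. Then
$$s_As_B(A^\circ-B^\circ)=(u_A-u_B)\frac{v_A+v_B}2-(v_A-v_B)\frac{u_A+u_B}2 .$$
The absolute value of the right side is at most
$$\Big(w(x)+\frac{w(x(t_1))}2\Big)(1-x)+\Big(w(x)+\frac{w(x(t_0))}2\Big)x\ \le\ 2w(x).$$
The last step uses $(1-x)w(x(t_1))\le w(x)$ and $x\,w(x(t_0))\le w(x)$, both consequences of concavity. Moreover $A^\circ\ge A/2$ and $1-A^\circ\ge(1-A)/2$, and likewise for $B$. By (4),
$$|A^\circ-B^\circ|\le8w(x)\le16\,w\big(\tfrac{A^\circ+B^\circ}2\big).$$
Convexity of $S(16w)$ covers the linear extensions, which proves (6).

Apply Lemma 5 to the two rescaled pairs. Assign $Y_1^-,Y_1^+,Y_2^-$ to $P$ and the other three to $Q$. For each component of each pair, take the numbers $p,s,q$ of the corresponding coordinate of its assigned model. Multiply the component's mass by $s$, then add an atom $p$ at $t=-1$ and an atom $q$ at $t=2$. This restores the removed segments and the original slope interval. We obtain models $P_k^\pm$ with the assigned proportions, and (5) holds. Each curve is within $(16d_F,16d_G)$ of that of its assigned model, hence within $(17d_F,17d_G)$ of both.

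The vector $(p_A,s_A,q_A)$ is the average of $(A(t_1),1-A(t_1),0)$ and $(0,A(t_0),1-A(t_0))$. By Lemma 1(b) and concavity of the affinity, its affinity with $(p_B,s_B,q_B)$ is at least $1-d^2/4$, where $d=d(A,B)$. By (6), the middle parts lower the affinity by at most a further $(16d)^2/4$. This gives the bound $1-65d^2$.

Finally, the first added atom is purely positive and the last is purely negative. One of $P,Q$ ends its purely positive region at $t_1$, so one of $G_P(t_1),G_Q(t_1)$ is at least $\tau_1$. Lemma 1(b) shows that each of these numbers is at most twice the other plus $d_G^2$. Hence $p_{G_P},p_{G_Q}\ge(\tau_1-d_G^2)/4$. The argument at $t_0$ is the same. $\square$

*Proof of Theorem 1.* Lemma 2, applied to both samples, gives $P\in\mathcal M$ with probability at least $1-\delta$. The rest is deterministic.

For $P,Q\in\mathcal M$, Lemma 1(a) gives
$$d_F^2\le16000\,\frac{\log(n/\delta)}n\le16000\,c\,\varepsilon_F^2,$$
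and likewise for $G$. With $c=10^{-8}$ we have $65d_F^2\le\varepsilon_F^2/16$ and $65d_G^2\le\varepsilon_G^2/16$. In particular, the six models of Lemma 6 lie in $\mathcal N(P,\tau_1,\tau_0)$.

With $m'$ labeled and $n'$ unlabeled observations, the data distributions under $P_k^-$ and $P_k^+$ have affinity at least
$$(1-\varepsilon_G^2/16)^{m'}(1-\varepsilon_F^2/16)^{n'}\ge\delta^{2/15},$$
where we used $\varepsilon_F,\varepsilon_G\le1$. Le Cam's inequality states that the two error probabilities of any test sum to at least half the squared affinity (Tsybakov 2009, Lemma 2.3). Here that sum is at least $\delta^{4/15}/2>2\delta$.

Suppose an estimator has accuracy $r$ with probability at least $1-\delta$ throughout $\mathcal N(P,\tau_1,\tau_0)$. Then $\Phi(P_k^+)-\Phi(P_k^-)\le2r$, since otherwise thresholding the estimator would give a test with error sum at most $2\delta$. By (5) and monotonicity,
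$$\Phi(Q)-\Phi(P)\le\sum_{k=1}^3\big[\Phi(P_k^+)-\Phi(P_k^-)\big]\le6r .$$
Exchange $P$ and $Q$ in Lemma 6 for the reverse inequality, and take the infimum over $r$. $\square$

## 4 Results for ROC and precision-recall curves

We now make the error explicit for the curves and areas studied by Jain, White, and Radivojac. Let $0<\alpha<\beta\le1$ be known. The PU curve is then the graph of an $L$-Lipschitz function $y(u)$. Put
$$K=\frac{1-\alpha}{\beta-\alpha},\qquad \Lambda_j=\int_0^1\Big(\frac{y(u)}u-1\Big)^jdu\quad(j=1,2).$$
Neither $\Lambda_1$ nor $\Lambda_2$ requires knowledge of the proportions. We write $\mathrm{AUC}^{pu}$ and $\text{AUC-PR}^{pu}$ for the uncorrected areas. The latter depends on the labeled fraction $\pi\in(0,1)$ of the pooled data.

**Theorem 2.** (i) *The true area under the pr-rc curve is*
$$\text{AUC-PR}=\alpha\Big(1+K\Lambda_1+\frac{K^2}2\Lambda_2\Big). \tag{7}$$
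*For no choice of $(\alpha,\beta,\pi)$ is it a function of $\mathrm{AUC}^{pu}$ and $\text{AUC-PR}^{pu}$.*

(ii) *Let $\alpha\le1/2$ and $m,n\ge1$, and put*
$$r_{\rm roc}=\frac1{\beta-\alpha}\Big(\frac1{\sqrt m}+\frac1{\sqrt n}\Big),\qquad r_{\rm pr}=\frac1{\beta-\alpha}\Big(\sqrt{\frac\beta m}+\frac\beta{\sqrt{\alpha n}}\Big).$$
*Up to absolute constants, the minimax expected absolute error for AUC is $\min(1,r_{\rm roc})$. The same rate holds when the loss is the area between the estimated and true ROC curves. For AUC-PR, and for the area between pr-rc curves, the rate is $\min(1,r_{\rm pr})$. For any $\delta\le\min(1/8,1/m)$, all four rates are attained by one estimate that belongs to $\mathcal M$ whenever $\mathcal M$ is nonempty.*

*Proof.* (i) By (1), the recall at depth $u$ is $\gamma(u)=u+K(y(u)-u)$. The precision is $\rho(u)=\alpha\gamma(u)/u\le\min(1,\alpha/u)$. Since $\gamma(u)^2/u\to0$ as $u\to0$, integration by parts gives
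$$\text{AUC-PR}=\int_0^1\frac{\alpha\gamma\gamma'}u\,du=\frac\alpha2+\frac1{2\alpha}\int_0^1\rho(u)^2\,du. \tag{8}$$
Substituting $\rho=\alpha(1+K(y/u-1))$ gives (7).

For the second claim, take $y=u+\epsilon u(1-u)$ with $\epsilon>0$ small enough that its slopes lie strictly inside $[\ell,L]$. Put $v=y/u=1+\epsilon(1-u)$. We have $\mathrm{AUC}^{pu}=\int y\,du$ and $\text{AUC-PR}^{pu}=\int\frac{\pi y}{\pi y+(1-\pi)u}\,dy$.

Perturb $y$ by a smooth $h$ with compact support in $(0,1)$. The first variations of $\mathrm{AUC}^{pu}$, AUC-PR and $\text{AUC-PR}^{pu}$ are the integrals of $h(u)/u$ against
$$u,\qquad \alpha K\big(1+K(v-1)\big),\qquad \frac{\pi(1-\pi)v}{(\pi v+1-\pi)^2}.$$
The second function is affine in $u$ and nonzero at $0$, and the third is not affine. The three are therefore linearly independent. By the inverse function theorem, applied to three suitable perturbations, the attainable triples of areas contain an open subset of $\mathbb R^3$.

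(ii) *Upper bounds.* Define
$$\|h\|_{\rm roc}=\frac1{\beta-\alpha}\int_0^1|h|\,du,\qquad \|h\|_{\rm pr}=K\int_0^1|h|\min\Big(1,\frac\alpha u\Big)\frac{du}u .$$
For two models with PU curves $y$ and $\tilde y$, the area between the ROC curves is $\|y-\tilde y\|_{\rm roc}$. The map $(u,\gamma)\mapsto(\gamma,\alpha\gamma/u)$ has Jacobian $\rho/u$, so the area between the pr-rc curves is at most $\|y-\tilde y\|_{\rm pr}$. These areas bound the differences in AUC and AUC-PR.

Break ties at random and transform the scores so that $F$ is uniform on $[0,1]$ and $G=y$. Let $q(u)$ be the unlabeled order statistic of rank $\lfloor(n+1)u\rfloor$, with rank zero meaning $0$. Put $\hat y(u)=\hat G(q(u))$, which depends only on ranks. The moments of uniform order statistics give $\mathbb Eq(u)\le u$ and $\mathbb E(q(u)-u)^2\le2u/n$. Given $q$, the count $m\hat y(u)$ is binomial with parameter $y(q(u))$. Hence
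$$\mathbb E(\hat y(u)-y(u))^2\le u\,(L/m+2L^2/n).$$
Since $\int_0^1\min(1,\alpha/u)\,u^{-1/2}du\le4\sqrt\alpha$, we obtain $\mathbb E\|\hat y-y\|_{\rm pr}\le6r_{\rm pr}$.

Next, Fubini's theorem gives
$$\int_0^1|y(q(u))-y(u)|\,du=\int_0^1\Big|\frac{n\hat F(v)+1}{n+1}-v\Big|\,dy(v),$$
whose mean is at most $n^{-1/2}$. The binomial error adds at most $m^{-1/2}$. Thus $\mathbb E\|\hat y-y\|_{\rm roc}\le r_{\rm roc}$.

Let $\|\cdot\|_*=\|\cdot\|_{\rm roc}/r_{\rm roc}+\|\cdot\|_{\rm pr}/r_{\rm pr}$. Choose $Q\in\mathcal M$ to minimize $\|y_Q-\hat y\|_*$ to within $1$, and choose any model with the given proportions if $\mathcal M$ is empty. When $P\in\mathcal M$,
$$\|y_Q-y\|_*\le2\|\hat y-y\|_*+1,$$
and the right side has mean at most $15$. The event $P\notin\mathcal M$ has probability at most $\delta\le\min(r_{\rm roc},r_{\rm pr})$, and all losses are at most $1$. The expected losses are therefore at most $16r_{\rm roc}$ and $16r_{\rm pr}$.

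*Lower bounds.* Take $F$ uniform and a PU curve with constant slope $s$ on $[0,2b]$. For $\theta\le1/2$, bend this segment to have slope $s(1+\theta)$ on its first half and $s(1-\theta)$ on its second. The bent curve can be realized in two ways.

- Keep $F$ and change $G$. The labeled distributions then have affinity at least $1-bs\theta^2$.
- Keep $G$, and give $F$ density $1/(1\pm\theta)$ on consecutive intervals of lengths $b(1\pm\theta)$. The unlabeled distributions then have affinity at least $1-b\theta^2$.

Both bounds use $\sqrt{1+\theta}+\sqrt{1-\theta}\ge2-\theta^2$. If
$$\theta\le\theta^*=\tfrac12\max\{(bsm)^{-1/2},(bn)^{-1/2}\},$$
one realization gives affinity at least $3/4$ between the full data distributions. By Le Cam's inequality, the minimax expected error is then at least a constant times the change in the measure.

For AUC, take $b=1/2$, $s=1$ and $\theta=\min\{\theta^*,(\beta-\alpha)/2\}$. The slopes remain in $[\ell,L]$. The AUC changes by $\theta/(4(\beta-\alpha))$, which is of order $\min(1,r_{\rm roc})$.

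For AUC-PR, take $b=\alpha$ and $s=(L+\ell)/2$, with slope $\ell$ on $[2\alpha,1]$. The precision is $1/2$ on $(0,2\alpha]$. Bending lowers it nowhere, and raises it by $e=\alpha Ks\theta$ on $(0,\alpha]$. Choose $\theta$ so that $e=\min\{\alpha Ks\theta^*,1/4\}$. Since $\alpha K(L-\ell)=1$, the slopes remain in $[\ell,L]$ and $\theta\le1/2$. By (8), AUC-PR increases by at least $e/2$. Finally, $\alpha s\ge\beta/2$ and $K\ge1/(2(\beta-\alpha))$ give $\alpha Ks\theta^*\ge r_{\rm pr}/16$. $\square$

The two areas make different demands on the data. Suppose $\alpha\le\beta/2$ and the target error $\epsilon$ is small. AUC needs on the order of $1/(\beta\epsilon)^2$ examples of each kind. AUC-PR needs on the order of $1/(\beta\epsilon^2)$ labeled and $1/(\alpha\epsilon^2)$ unlabeled examples.

## 5 Related work

### Evaluation metrics

The closest work is Jain, White, and Radivojac (2017), whose model and rate conversion we use throughout. The AUC identity also appears in Menon et al. (2015), and Ramola, Jain, and Radivojac (2019) correct further measures. Claesen et al. (2015) bound the true curves using a confidence band for the ranks of labeled positives and an interval for the class prior. Our set $\mathcal M$ has the same purpose, and comes with a minimax guarantee.

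The same mixture model arises in diagnostic testing with an imperfect reference of known accuracy. There, Sun et al. (2024) give asymptotic theory for the ROC curve and AUC. Sun et al. (2025) prove consistency of a likelihood method that also covers partial AUC and Youden's index. Kumagai et al. (2026) give a finite-sample upper bound for partial AUC with clean positives. For fully labeled data, Jiang (2026) shows that the worst-case asymptotic variance of average precision is inversely proportional to the expected number of positives. The term $(\alpha n)^{-1/2}$ in Theorem 2 is a finite-sample counterpart for unlabeled data.

### Class prior and noise estimation

Identification of the proportions from extreme slopes is due to Blanchard, Lee, and Scott (2010) and Scott, Blanchard, and Handy (2013). Scott (2015) and Garg et al. (2021) prove rates for estimating a mixture proportion under conditions of anchor type. Theorem 1 concerns the final performance estimate, and accounts jointly for the errors in the proportions and in the curve.

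### Estimation of functionals

Comparing an estimator with the hardest two-point problem follows Le Cam and, for general functionals, Donoho and Liu (1991). The idea that one fitted distribution can be competitive for a whole family of properties appears in Acharya et al. (2017), for symmetric properties. The logarithm in Lemma 2 is familiar from Groeneboom and Pyke's (1983) study of the concave majorant of the uniform empirical distribution. The infimum and supremum formulas in Lemmas 3 and 4 are of the type used by McShane (1934).

For one unconstrained distribution, composition with a concave majorant immediately gives a dominating alternative. We claim no novelty for that device. In the positive-unlabeled setting the composition can violate the slope restrictions and destroy the anchors. Lemmas 3 to 6 overcome this for two samples and for models with different proportions.

## 6 Conclusions

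One model recovered from finite positive and unlabeled samples is competitive for every monotone performance measure, whether or not the class prior and noise level are known. With known proportions, AUC-PR has a direct conversion from two statistics of the PU curve, although the two uncorrected areas do not determine it. For $\alpha\le1/2$, a single recovered model attains the minimax rates of both curves and both areas.

The results have limits. The constant $c$ given by our proof is very small, so Theorem 1 describes orders of magnitude, and we have not evaluated the method experimentally. Its benchmark allows anchors smaller than the true ones. At a fixed confidence level it also loses a logarithmic factor in sample size, which Theorem 2 avoids for the four losses considered there.

## Appendix

### Computing the discrepancy

For $w=w_{A,B}$, minimality shows that the first supremum in (3) equals
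$$T_\lambda(A,B)=\sup_t\Big\{|A(t)-B(t)|-\lambda\,\frac{A(t)+B(t)}2\Big\},$$
which vanishes for $\lambda\ge2$. Hence
$$d(A,B)^2=2\int_0^2\big[T_\lambda(A,B)+T_\lambda(1-A,1-B)\big]\,d\lambda. \tag{9}$$
For fixed proportions, the constraints defining $\mathcal M$ are therefore convex in $(f_1,f_0)$.

Move the mass of a model to the next observed value of $t$, and move any mass beyond the last observed value back to that value. This creates no new pairs $(\hat F,F_Q)$ or $(\hat G,G_Q)$ other than $(0,0)$ and $(1,1)$, so it preserves membership in $\mathcal M$. Finding a member with given proportions is thus a convex feasibility problem in at most $2(m+n)$ variables.

### Proof of Lemma 2

By the quantile transform, it suffices to take $F$ uniform on $[0,1]$. For a general $F$, the suprema in (9) run over a subset of the same points. Define
$$V_\pm=\int_0^2\sup_{0\le s\le n}\big\{\pm(n\hat F(s/n)-s)-\lambda s/2\big\}\,d\lambda,$$
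and let $V'_\pm$ be the same quantities for the reflected sample. By (9),
$$n\,d(\hat F,F)^2\le2(V_++V_-+V'_++V'_-).$$

Extend the sample to an infinite uniform sequence $U_1,U_2,\dots$, and let $N$ be an independent Poisson variable with mean $n$. Then $\Pi(s)=\#\{i\le N:nU_i\le s\}$ is a unit-rate Poisson process on $[0,n]$, which we continue independently beyond $n$. Put $M(s)=\Pi(s)-s$ and
$$V=\int_0^2\sup_{0\le s\le n}\{|M(s)|-\lambda s/2\}\,d\lambda .$$
We have $V_+\le V$ when $N\ge n$, and $V_-\le V$ when $N\le n$. Both events are independent of the sample. Both have probability at least $1/2$, since $n$ is a median of $N$. Thus
$$\Pr\{n\,d(\hat F,F)^2>8x\}\le8\Pr\{V>x\}. \tag{10}$$

Let $J=\lfloor\log_2n\rfloor$ and $s_j=2^j-1$. The variables
$$X_j=\sup_{s_j\le s\le s_{j+1}}|M(s)-M(s_j)|,\qquad 0\le j\le J,$$
are independent, and their intervals cover $[0,n]$. If $s\in[s_k,s_{k+1}]$, then $|M(s)|\le\sum_{j\le k}X_j$ and $\sum_{j\le k}2^j\le2s+1$. Therefore
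$$|M(s)|-\frac{\lambda s}2\le\frac\lambda4+\sum_{j=0}^J\Big(X_j-\frac{\lambda2^j}4\Big)_+ .$$
Integrating over $\lambda\in[0,2]$ gives $V\le\frac12+2\sum_jW_j$, where $W_j=\min(X_j^2/2^j,X_j)$.

Bernstein's maximal inequality for the Poisson process states that
$$\Pr\{X_j>x\}\le2\exp\Big(-\frac{x^2}{2(2^j+x/3)}\Big).$$
It follows that $\Pr\{W_j>z\}\le2e^{-3z/8}$, and so
$$\mathbb Ee^{3W_j/16}\le\int_0^\infty\min(1,2/s^2)\,ds=2\sqrt2<3 .$$
By independence and Markov's inequality, $\Pr\{V>x\}\le\delta/16$ for
$$x=\frac12+\frac{32}3\Big[(J+1)\log3+\log\frac{16}\delta\Big].$$
Finally, for $\delta\le1/8$,
$$8x\le335+136\log n+86\log(1/\delta)\le250\log(n/\delta).$$
Together with (10), this proves the lemma. $\square$
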